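\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}[section]
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{The Speed Limit of an Externally Actuated Chaplygin Beanie}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Chaplygin beanie whose rotor is attached by a spring can be propelled by shaking the platform under it. We determine how much speed this can produce over long times, in the ideal model with a no-slip wheel, no dissipation, and a linear spring of unlimited travel. The platform may translate in any way with speed at most $U$ and acceleration at most $G$. There is a critical platform speed $U_*=\frac{\pi}{2}\sqrt{k/m}$, which depends only on the spring stiffness $k$ and the robot mass $m$. For $U\le U_*$ and every $G$, the robot's speed at time $t$ is $O(\sqrt t)$. For $U<U_*$ we find the constant in this bound, and show that it is sharp as $G\to\infty$. For $U>U_*$ and large $G$, the best speed is of order $t$. The motions giving our lower bounds keep the platform in a fixed disc. They drive the robot backward for a long time before sending it forward, and we determine exactly how much is lost if its backward speed stays bounded.
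\end{abstract}

\section{Introduction}

A robot without motors can locomote if the ground beneath it moves. Buchanan, Dear, Kelly, Travers, and Choset \cite{source} study this effect for the Chaplygin beanie, a cart with a rear wheel that cannot slip sideways and a rotor attached by a torsional spring. They shake the supporting platform sinusoidally along the axle of the wheel, and score each input by the forward momentum it produces at long times. Their simulations identify a band of good frequencies, which begins at the natural frequency $\omega_{nat}$ of the rotor. They leave optimal control for future work. We ask how far their score can be improved when every platform motion is allowed, subject to bounds on its speed and acceleration.

Our first aim is a limit that no input can beat. Let $m$ be the mass of the robot, $k$ the stiffness of its spring, and $U$ the bound on the platform speed. Put
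\[
U_*=\frac{\pi}{2}\sqrt{\frac km}.
\]
For $U<U_*$ and any fixed bound on the platform acceleration, we prove that the speed of the robot at time $t$ is at most
\begin{equation}
(1+o(1))\,\frac{2U}{\pi}\,\Gamma\,\sqrt{2\omega_{nat}t},
\qquad
\Gamma=\exp\frac{\pi U}{\sqrt{U_*^2-U^2}}.
\label{eq:intro}
\end{equation}
The time needed to reach a large speed is therefore at least quadratic in that speed. It is still at least quadratic when $U=U_*$.

Our second aim is to show that this limit is the true one. We construct platform motions of bounded stroke that achieve any fixed fraction less than one of \eqref{eq:intro}, once the acceleration bound is large enough. For $U>U_*$ the same motion primitives produce a speed proportional to $t$. They accelerate the robot backward, wind up its spring, and then release it forward. Reversing is essential. For every $U$, among motions whose backward speed stays bounded, the sharp limit is \eqref{eq:intro} with $\Gamma$ replaced by $1$. With the unit parameters used in \cite{source} and $U=1$, reversing gains the factor $\Gamma\approx13.4$.

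Section \ref{sec:prior} discusses related work, and Section \ref{sec:prelim} derives the reduced equations. Section \ref{sec:role} states the results and explains where $U_*$ comes from. The upper bounds are proved in Section \ref{sec:upper} and the constructions are given in Section \ref{sec:lower}. We close with the limitations of the model and some open problems.

\section{Prior Work}
\label{sec:prior}

The beanie with a driven rotor was analyzed in \cite{kelly2012}, using the nonholonomic momentum of \cite{bloch}. The free motion of a sleigh with an elastic rotor was studied in \cite{fedonyuk}. Coupling through a platform has been used to entrain passive beanies \cite{kelly2018} and to control jointed robots indirectly \cite{moradi}. The closest work to ours is \cite{source} and its conference predecessor \cite{conf}, from which we take the model and the performance metric. Their evidence on the actuated beanie is numerical and concerns sinusoidal inputs.

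Unbounded speedup is known for internally actuated nonholonomic vehicles. Bizyaev, Borisov, and Mamaev \cite{bbm} studied a sleigh carrying an oscillating mass, including a balanced case in which the momentum grows linearly. Bizyaev, Borisov, Kozlov, and Mamaev \cite{bbkm} proved that a periodically driven rotor gives speed of order $t^{1/3}$, and Artemova and Bizyaev \cite{artemova} extended this to multilink vehicles. These papers analyze a prescribed excitation, whereas we bound the response to all inputs in a class. We borrow from \cite{bbkm} the observation that the yaw rate of a fast sleigh is approximately proportional to the applied torque divided by the speed.

Our upper bound uses a storage function in the sense of Willems \cite{willems}. Our forward strategy is a form of impedance matching, an idea familiar from the study of power limits for vibration energy harvesters \cite{heit,hosseinloo}. To our knowledge, the critical speed $U_*$ and the optimal growth laws have not appeared before. The proofs below do not rely on results from these papers.

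\section{Mathematical Preliminaries}
\label{sec:prelim}

\subsection{Robot Description}

Let $p(t)\in\mathbb R^2$ be the prescribed position of the platform, and let $\mathbf x$ be the position of the robot's center of mass relative to it. The heading is $\theta$, with body axes $\mathbf e=(\cos\theta,\sin\theta)$ and $\mathbf n=(-\sin\theta,\cos\theta)$. The rotor angle relative to the cart is $\phi$. Since the spring is linear, we take $\phi\in\mathbb R$. The rotor and cart have rotational inertias $B$ and $C$, and the wheel lies a distance $a$ behind the center of mass. All parameters are positive, and $\omega_{nat}=\sqrt{k/B}$. As in \cite{source}, the Lagrangian and constraint are
\[
\tfrac m2|\dot{\mathbf x}+\dot p|^2+\tfrac C2\dot\theta^2+\tfrac B2(\dot\theta+\dot\phi)^2-\tfrac k2\phi^2,
\qquad
\dot{\mathbf x}\cdot\mathbf n=a\dot\theta .
\]

\subsection{Nonholonomic Reduction}

The forward momentum and the angular momentum about the wheel are
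\[
J_{LT}=m(\dot{\mathbf x}+\dot p)\cdot\mathbf e,\qquad
J_{RW}=ma(\dot{\mathbf x}+\dot p)\cdot\mathbf n+C\dot\theta+B(\dot\theta+\dot\phi).
\]
The only external force on the robot acts at the wheel, along $\mathbf n$. Eliminating it gives
\[
\dot J_{LT}=m\dot\theta(a\dot\theta+\dot p\cdot\mathbf n),\qquad
\dot J_{RW}=-a\dot\theta J_{LT},\qquad
B(\ddot\theta+\ddot\phi)=-k\phi .
\]
From now on we use units in which $m=B=k=1$. The unit of time is then $1/\omega_{nat}$, the unit of speed is $\sqrt{k/m}$, and $U_*=\pi/2$. Put $\mu=1/a$, $\nu=1+C/a^2>1$, and
\[
v=J_{LT},\qquad w=a\dot\theta,\qquad u=\dot p\cdot\mathbf n,\qquad
P=\nu w+u,\qquad z=\phi+i(\dot\theta+\dot\phi).
\]
The reduced equations are
\begin{equation}
\dot v=\mu w(w+u),\qquad \dot P=\mu(\phi-vw),\qquad \dot z=-iz-\mu w,
\label{eq:red}
\end{equation}
together with $\dot\theta=\mu w$. The platform enters only through its lateral velocity $u$. With $r^2=\nu w^2+|z|^2$ and $R^2=v^2+r^2$, we have
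\begin{equation}
\tfrac{d}{dt}\tfrac12r^2=-\mu vw^2-w\dot u,\qquad
\tfrac{d}{dt}\tfrac12R^2=\mu vwu-w\dot u .
\label{eq:energy}
\end{equation}

\subsection{Admissible Platform Motions}

\begin{definition}[Admissible Motion]
A platform motion is \textbf{$(U,G)$-admissible} if $p(0)=\dot p(0)=0$, $|\dot p|\le U$, and $\dot p$ is Lipschitz with constant $G$. The robot starts at rest with its spring relaxed. We write $V(t;U,G)$ for the supremum of $v(t)$ over these motions.
\end{definition}

The function $V$ is nondecreasing in $U$ and $G$. It is also nondecreasing in $t$, because the start can be delayed.

Since $\dot u=\ddot p\cdot\mathbf n-\mu w\,\dot p\cdot\mathbf e$, an admissible motion satisfies
\begin{equation}
|u|\le U,\qquad |\dot u|\le G_1(1+|w|),
\label{eq:H}
\end{equation}
where $G_1=\max(G,\mu U)$. Under \eqref{eq:H}, Eq. \eqref{eq:energy} and Gronwall's inequality bound $R$ on bounded time intervals in terms of its initial value.

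Finally, put $\tilde v=v-\dot p\cdot\mathbf e$ and $\tilde R^2=\tilde v^2+r^2$. The derivative of $\tilde R^2/2$ is $-\ddot p\cdot(\tilde v\mathbf e+w\mathbf n)$. Hence
\begin{equation}
\bigl|\tfrac{d}{dt}\tilde R\bigr|\le|\ddot p|,\qquad |R-\tilde R|\le|\dot p|,
\label{eq:trivial}
\end{equation}
and in particular $V\le Gt+U$.

\section{Role of the Platform Speed}
\label{sec:role}

Let $\eta=2U/\pi=U/U_*>0$. For $\eta<1$, the factor in \eqref{eq:intro} is $\Gamma=\exp(\pi\eta/\sqrt{1-\eta^2})$.

\begin{prop}
\label{prop:main}
The attainable speed behaves as follows.
\begin{itemize}
\item[(a)] If $\eta<1$, then
\[
\limsup_{t\to\infty}\frac{V(t;U,G)}{\sqrt{2t}}\le\eta\Gamma\quad\text{for every }G,
\qquad
\lim_{G\to\infty}\liminf_{t\to\infty}\frac{V(t;U,G)}{\sqrt{2t}}=\eta\Gamma .
\]
\item[(b)] If $\eta=1$, then $V(t;U,G)=O(\sqrt t)$ as $t\to\infty$, for every $G$.
\item[(c)] If $\eta>1$ and $G$ is large enough, there is $c>0$ such that $ct\le V(t;U,G)\le Gt+U$ for all large $t$.
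\end{itemize}
The lower bounds remain true if the platform must also satisfy $|p|\le4U$.
\end{prop}

The next statement isolates the contribution of reversing.

\begin{prop}
\label{prop:forward}
Let $U>0$ be arbitrary. Every admissible motion on $[0,\infty)$ along which $v$ is bounded below satisfies $\limsup_{t\to\infty}v(t)/\sqrt{2t}\le\eta$. For every $\eta'<\eta$ and all sufficiently large $G$, there is a $(U,G)$-admissible motion with $|p|\le4U$, bounded $\phi$, and $\liminf_{t\to\infty}v(t)/\sqrt{2t}\ge\eta'$.
\end{prop}

We prove the square-root upper bounds for $R$, and hence for $|v|$, from any initial state and using only \eqref{eq:H}. They therefore also apply to the feedback law $p=A\sin(\omega t)\,\mathbf n$ of \cite{source}, for which $u=A\omega\cos\omega t$ and $U=A\omega$.

A formal calculation explains the threshold. When $|v|$ is large, $w\approx\phi/v$ and the rotor oscillates at unit frequency with amplitude $Z=|z|$. Choose $u=U\sgn\phi$, average \eqref{eq:red} over a period, and change time by $d\tau=\mu Z\,dt/(2v^2)$. The result is
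\begin{equation}
\frac{dv}{d\tau}=Z+2\eta v,\qquad \frac{dZ}{d\tau}=-v .
\label{eq:osc}
\end{equation}
This is a linear oscillator with damping ratio $-\eta$. For $\eta<1$, half an oscillation carries $(v,Z)=(-y,0)$ to $(\Gamma y,0)$. There is no second half, because $Z\ge0$. For $\eta>1$ the oscillator no longer oscillates, and it has solutions that grow forever with $v<0$. The proofs must also account for the initial speed $y$, and for motions along which $w\approx\phi/v$ fails.

\section{Limits on External Actuation}
\label{sec:upper}

In this section we assume \eqref{eq:red} and \eqref{eq:H}. A \emph{period} is a time interval of length $2\pi$, which we translate to $[0,2\pi]$. Unmarked integrals are over a period, and $\Delta$ denotes the change over it.

\subsection{A Storage Function}

Fix $0<\delta<1/\eta$ and a smooth function $\beta:[0,\pi]\to[0,\eta]$ such that $\beta(0)=\beta(\pi)=\eta$ and $\beta(\gamma)\sin2\gamma<1$ everywhere. For $\eta<1$ we will take $\beta\equiv\eta$. Define
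\[
\psi(\gamma)=\frac{2\beta\cos^2\gamma+2\delta}{1-\beta\sin2\gamma},\qquad
\Psi(\gamma)=\int_0^\gamma\psi,\qquad \eta_1=\eta+\delta .
\]
Then $\psi(0)=\psi(\pi)=2\eta_1$. Also $\psi>\delta$, because $2\beta\cos^2\gamma+\delta+\delta\beta\sin2\gamma\ge\delta-\beta\delta^2/2>0$. It follows that
\begin{equation}
2\beta\,\bigl|\cos\gamma\,(\cos\gamma+\psi\sin\gamma)\bigr|=|\psi-2\delta|<\psi .
\label{eq:strict}
\end{equation}

Put $r_c=2\eta_1/\mu$ and $\bar r=\max(r,r_c)$. Let $h=r$ when $r\ge r_c$, and $h=(r^2+r_c^2)/(2r_c)$ otherwise. Then $h$ is a $C^1$ function of $r^2$ with derivative $1/(2\bar r)$. It satisfies $h\ge\max(r,\bar r/2)$, and it differs from $r$ and $\bar r$ by at most $r_c/2$. Introduce polar coordinates $v=-S\cos\gamma$, $h=S\sin\gamma$, and set
\begin{equation}
N=Se^{-\Psi(\gamma)},\qquad
F=\frac{N^2}{2}+e^{-2\Psi(\gamma)}\Bigl(\frac{u^2}{2}-\frac{2\eta_1}{\bar r}\,\phi u\Bigr).
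\label{eq:F}
\end{equation}
The second term of $F$ is bounded, and $R\le S\le e^{\Psi(\pi)}N$. The partial derivatives of $N$ satisfy
\begin{equation}
N_v=-e^{-\Psi}(\cos\gamma+\psi\sin\gamma),\qquad
N_h=e^{-\Psi}(\sin\gamma-\psi\cos\gamma),\qquad
hN_v-vN_h=-\psi N .
\label{eq:grad}
\end{equation}
By \eqref{eq:energy}, $\dot h=-(\mu vw^2+w\dot u)/\bar r$. Therefore
\begin{equation}
\dot N=-\mu\psi\frac{N}{\bar r}\,w^2+\mu N_v\,wu+O\Bigl(\frac{w^2+|w|}{\bar r}\Bigr).
\label{eq:Ndot}
\end{equation}
Implied constants and the positive constants $c,K$ in this section may depend on $\mu,\nu,U,G_1,\delta,\beta$.

The critical case needs one more definition. Let $\hat\eta(\ell)$ be the supremum of $\frac1{2\pi}\int f(t)\cos(t-t_0)\,dt$ over all $t_0$ and all $\ell$-Lipschitz functions $f$ with $|f|\le U$. Since $U\int|\cos t|\,dt=2\pi\eta$, we have $\hat\eta(\ell)\le\eta$. For finite $\ell$ the inequality is strict, since by compactness the supremum is attained by a continuous function. Set $\hat\eta(\infty)=\eta$, and call an angle $\gamma$ \emph{covered} if
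\[
\beta(\gamma)\ge\hat\eta\bigl(G_1(1+|\tan\gamma|)\bigr).
\]
Every angle at which $\beta=\eta$ is covered.

\subsection{The Gain over One Period}

\begin{lemma}
\label{lem:period}
Consider a sequence of solutions on $[0,2\pi]$ such that $R(0)\to\infty$, $\Delta F\ge0$, and $\gamma(0)$ tends to a covered angle $\gamma_*$. Then $\gamma_*\in\{0,\pi\}$ and
\[
\limsup\Delta F\le2\pi\eta_1^2\,e^{-2\Psi(\gamma_*)}.
\]
\end{lemma}

In words, at high energy $F$ can grow only while nearly all of the energy is translational, and then only at a bounded rate.

\begin{proof}
Write $v_0,h_0,z_0$ for the initial values, and put $\phi_0(t)=\operatorname{Re}(z_0e^{-it})$. All limits are taken along the sequence.

\emph{Step 1: The state changes little.} We have $N/\bar r\ge c(1+|v|/\bar r)$. Whenever $N$ exceeds a fixed constant, \eqref{eq:Ndot} therefore gives
\[
\dot N\le-c\,(1+|v|/\bar r)\,w^2+K .
\]
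On the other hand, $\Delta F\ge0$ implies $\Delta N\ge-o(1)$. So $N=N(0)+O(1)$ throughout the period, and
\[
\int(1+|v|/\bar r)\,w^2=O(1).
\]
By their differential equations, $v$, $h$, and $ze^{it}$ each vary by $O(1)$. In particular, $\gamma\to\gamma_*$ uniformly. At some time $w=O(1)$, so $|z_0|=h_0+O(1)$. Hence, at all times,
\[
\nu w^2=r^2-|z|^2=O(h_0),\qquad P=O(\sqrt{h_0}).
\]
Multiply $\dot P=\mu(\phi-vw)$ by $\phi_0$ and integrate the left side by parts. This gives $|z_0|=O(\sqrt{h_0}+|v_0|)$, and so $h_0=O(1+|v_0|)$. Thus $|v_0|\to\infty$ and $\gamma_*\ne\pi/2$.

\emph{Step 2: The yaw rate follows the spring.} Put $w_0=\phi_0/v_0$ and $q=w-w_0$. The functions $w_0$, $\dot w_0$, and $\phi-vw_0$ are $O(1)$. From \eqref{eq:red} and \eqref{eq:H},
\[
\nu\dot q=-\mu v_0q+O(1+|q|).
\]
Let $t_b=0$ if $v_0>0$, and $t_b=2\pi$ if $v_0<0$. Integrating away from $t_b$ gives
\begin{equation}
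|q(t)|\le|q(t_b)|\,e^{-c|v_0||t-t_b|}+\frac{K}{|v_0|},\qquad
\int|q|=O\Bigl(\frac{\sqrt{h_0}}{|v_0|}\Bigr).
\label{eq:slave}
\end{equation}

\emph{Step 3: The sequence $h_0$ is bounded.} Suppose that $h_0\to\infty$ along a subsequence. The amplitude $W=|z_0|/|v_0|$ of $w_0$ tends to $|\tan\gamma_*|$, and $\int|q|=o(W)$. Consequently
\[
\int w^2\ge\int w_0^2-2W\!\int|q|=(\pi-o(1))W^2,\qquad \int|w|=O(W).
\]
Moreover, $|u(t)-u(s)|\le G_1(1+W)|t-s|+o(1)$. Along a further subsequence, $u$ converges uniformly to a function with Lipschitz constant $G_1(1+|\tan\gamma_*|)$. Since $\gamma_*$ is covered,
\[
\Bigl|\int wu\Bigr|\le\bigl(2\pi\beta(\gamma_*)+o(1)\bigr)W .
\]
We also have $N/\bar r=(1+o(1))\,e^{-\Psi(\gamma_*)}/(W|\cos\gamma_*|)$ uniformly. In \eqref{eq:Ndot}, the error $w^2/\bar r$ is negligible compared with the first term, and $|w|/\bar r$ has integral $o(W)$. Integration gives
\[
\Delta N\le\frac{\pi\mu We^{-\Psi}}{|\cos\gamma|}
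\Bigl(-\psi+2\beta\,\bigl|\cos\gamma\,(\cos\gamma+\psi\sin\gamma)\bigr|+o(1)\Bigr),
\]
with all functions of $\gamma$ evaluated at $\gamma_*$. By \eqref{eq:strict}, $\Delta N\le-cW$. Then $\Delta(N^2)\le-c|z_0|\to-\infty$, which contradicts $\Delta F\ge0$.

\emph{Step 4: The remaining gain.} Now $h_0=O(1)$, so $\gamma_*\in\{0,\pi\}$ and $w,z=O(1)$. By \eqref{eq:slave}, $\int|w|=O(1/|v_0|)$. Thus $v$ and $ze^{it}$ vary by only $O(1/|v_0|)$. At the endpoint other than $t_b$ we have $w=O(1/|v_0|)$. For either sign of $v_0$, it follows that
\begin{equation}
v_0\,\Delta(r^2)=v_0\,\Delta(|z|^2)-\nu|v_0|\,w(t_b)^2+o(1).
\label{eq:layer}
\end{equation}
Put $\kappa=e^{-2\Psi(\gamma_*)}$. By \eqref{eq:grad} and the mean value theorem,
\[
\Delta(N^2/2)=(\kappa+o(1))\,v_0\Delta v+(\kappa+o(1))\,\frac{\eta_1}{r'}\,v_0\Delta(r^2),
\]
where $r'$ lies between the endpoint values of $\bar r$. The left side is bounded below, while $v_0\Delta v$ and $v_0\Delta(|z|^2)$ are bounded. So \eqref{eq:layer} forces $|v_0|\,w(t_b)^2=O(1)$, and then $w\to0$ uniformly by \eqref{eq:slave}.

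Let $Z=|z_0|$ and $\lambda=2\eta_1/\max(Z,r_c)$. Then $2\eta_1/\bar r=\lambda+o(1)$ and $P=u+o(1)$ uniformly. Dropping the negative term in \eqref{eq:layer}, we obtain
\begin{align*}
\kappa^{-1}\Delta(N^2/2)
&\le\int\mu v_0w\,(w+u-\lambda\phi)+o(1)\\
&=\int(\mu\phi_0-\dot P)(P-\lambda\phi_0)+o(1)\\
&=\int(\mu\phi_0-\lambda\dot\phi_0)P-\pi\lambda\mu Z^2-\Delta\bigl(\tfrac12P^2-\lambda\phi_0P\bigr)+o(1).
\end{align*}
The second line uses $\int|v_0w|=O(1)$ and $\mu vw=\mu\phi-\dot P$. The boundary term cancels the change in the second term of \eqref{eq:F}, up to $o(1)$. The sinusoid $\mu\phi_0-\lambda\dot\phi_0$ has amplitude $Z\sqrt{\mu^2+\lambda^2}$, and $|P|\le U+o(1)$. Hence
\[
\frac{\Delta F}{2\pi\kappa}\le\eta_1Z\sqrt{\mu^2+\lambda^2}-\frac{\lambda\mu Z^2}{2}+o(1).
\]
If $Z\le r_c$, then $\lambda=\mu$ and the main term equals $\eta_1^2-(\eta_1-\mu Z/\sqrt2)^2$. If $Z\ge r_c$, it equals
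\[
\eta_1\Bigl(\sqrt{\mu^2Z^2+4\eta_1^2}-\mu Z\Bigr)\le\frac{2\eta_1^3}{\mu Z}\le\eta_1^2 .
\]
In both cases it is at most $\eta_1^2$.
\end{proof}

\subsection{Proof of the Upper Bounds}

Suppose first that every angle is covered. Then there is $R_1$ such that $\Delta F\le2\pi(\eta_1^2+\delta)$ on every period that starts with $R\ge R_1$. Otherwise, a subsequence of counterexamples with convergent $\gamma(0)$ would violate Lemma \ref{lem:period}. A period that starts with $R<R_1$ ends with $F$ below a fixed constant. Summing over periods gives $F(t)\le(\eta_1^2+\delta)t+O(1)$, and so
\begin{equation}
R(t)^2\le2(\eta_1^2+\delta)\,e^{2\Psi(\pi)}\,t+O(1).
\label{eq:bound}
\end{equation}
For a given initial state, this is uniform over all inputs satisfying \eqref{eq:H}.

For $\eta<1$, take $\beta\equiv\eta$ and let $\delta\to0$. Then $\psi$ tends uniformly to
\begin{equation}
\psi_0(\gamma)=\frac{\eta(1+\cos2\gamma)}{1-\eta\sin2\gamma},
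\qquad\text{and}\qquad
\int_0^\pi\psi_0=\frac{\pi\eta}{\sqrt{1-\eta^2}}=\log\Gamma .
\label{eq:psi0}
\end{equation}
This proves the upper bound in Proposition \ref{prop:main}(a).

For $\eta=1$, take $\beta=1$ outside $(\pi/6,\pi/3)$, with $\hat\eta(3G_1)\le\beta\le1$ inside and $\beta(\pi/4)<1$. Then $\beta\sin2\gamma<1$ and every angle is covered. So \eqref{eq:bound} proves part (b). The upper bound in part (c) follows from \eqref{eq:trivial}.

Finally, let $\eta$ be arbitrary and suppose that $v$ is bounded below. Choose any permitted $\beta$ that equals $\eta$ on $[\pi/2,\pi]$. Every limiting angle $\gamma_*$ along this motion lies in that interval, and so is covered. Lemma \ref{lem:period} then forces $\gamma_*=\pi$. The argument above gives $\Delta F\le2\pi(\eta_1^2+\delta)e^{-2\Psi(\pi)}$ for large $R$, which cancels the exponential in \eqref{eq:bound}. Letting $\delta\to0$ proves the upper bound in Proposition \ref{prop:forward}.\hfill$\square$

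\section{Motion Primitives That Reach the Limits}
\label{sec:lower}

We use three primitives: one to start the robot, one in which the platform rests, and one that shakes the platform for a period. Any solution of \eqref{eq:red} is realized by the platform velocity $\dot p=u\mathbf n+s\mathbf e$, where the function $s$ is free.

\subsection{Starting in Reverse}

\begin{lemma}
\label{lem:start}
Given $y>0$, there is a $(U,G)$-admissible motion, for some $G$, that ends with $w=0$, $\dot p=u\mathbf n$, and $(v,z,u)$ as close to $(-y,0,0)$ as desired. Throughout the motion, $|p|$ is as small as desired.
\end{lemma}

\begin{proof}
Let $A=U/(2\nu)$ and $T=2y/(\mu(\nu-1)A^2)$. Prescribe $w=A\sin\Omega t$ on $[0,T]$, where $\Omega$ is a large multiple of $2\pi/T$. Substituting $u=P-\nu w$ makes \eqref{eq:red} a linear system for $(v,P,z)$. Both $z$ and $\theta-\theta(0)$ are $O(1/\Omega)$, and
\[
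\frac{d}{dt}\bigl(e^{i\theta}(v+iP)\bigr)=\mu e^{i\theta}\bigl(i\phi-(\nu-1)w^2\bigr).
\]
Therefore $v+iP=-yt/T+O(1/\Omega)$. In particular, $u=-\nu w+O(1/\Omega)$, so $|u|\le U$. Taking $\dot p=u\mathbf n$ gives $p=O(1/\Omega)$.
\end{proof}

\subsection{Coasting}

With the platform at rest, $R$ is constant and $\dot v=\mu w^2$. Part (a) below is the fixed-platform counterpart of \cite[Proposition 1]{source}.

\begin{lemma}
\label{lem:coast}
Suppose that the platform is at rest.
\begin{itemize}
\item[(a)] If $r\ne0$ initially, then $(v,w,z)\to(R,0,0)$.
\item[(b)] Fix $0<\vartheta<1$, let $R$ be sufficiently large, and suppose $v\ge-\vartheta R$ initially. The first time at which $v\ge\vartheta R$, and the change in $|z|$ up to that time, are both at most $K\vartheta R/(1-\vartheta^2)$, where $K$ depends only on $\mu$. Two time units later, $|w|\le1+1/\vartheta$ and $|\phi-vw|\le1+2\nu/(\mu\vartheta)$.
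\end{itemize}
\end{lemma}

\begin{proof}
The only solutions on a level set of $R$ with $w\equiv0$ are $(\pm R,0,0)$. Since $v$ is nondecreasing and starts above $-R$, LaSalle's invariance principle gives (a).

For (b), consider a period on which $|v|\le\vartheta R$ and $\int w^2\le1$. Then $ze^{it}$ varies by $O(1)$, and $|w|\le1$ at some time. So $|z_0|\ge R\sqrt{1-\vartheta^2}-O(1)$. Multiply $\nu\dot w=\mu(\phi-vw)$ by $\sin^2(t/2)\operatorname{Re}(z_0e^{-it})/|z_0|$ and integrate by parts. This gives
\[
\frac\pi2|z_0|\le R\int|w|+O(1).
\]
For large $R$ we get $\int|w|\ge\sqrt{1-\vartheta^2}$, and hence $\Delta v\ge\mu(1-\vartheta^2)/(2\pi)$. The last inequality also holds if $\int w^2>1$. This bounds the time $T$ needed to reach $\vartheta R$. By the Cauchy--Schwarz inequality, $|z|$ changes by at most $\mu\int_0^T|w|\le\sqrt{2\mu\vartheta RT}$.

After time $T$ we have $v\ge\vartheta R$ and $|\phi|,|w|\le R$. The equation for $w$ then gives $|w|\le1+1/\vartheta$ from time $T+1$ on. The function $q=\phi-vw$ satisfies $\dot q=-(\mu/\nu)vq+\dot\phi-\mu w^3$. After time $T+1$ we have $q=O(R)$ and $|\dot\phi-\mu w^3|\le2R$. Integrating for one more time unit gives the bound on $q$.
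\end{proof}

To \emph{brake} means to bring the platform from a speed at most $1$ to rest, at constant deceleration and within one time unit. By \eqref{eq:trivial}, braking changes $R$ by $O(1)$. Note also that $\dot v\ge\mu(w^2-u^2)/2$. So, during braking or a coast of bounded duration, $v$ falls by at most $O(1)$, the integral of $w^2$ is $O(1+R)$, and $|z|$ changes by $O(\sqrt{1+R})$.

\subsection{Shaking for One Period}

Fix $L\ge4$ and a small $\varepsilon>0$. Call a state \emph{settled} if
\[
\dot p=u\mathbf n,\qquad |p|+|u|\le\varepsilon,\qquad |\phi-vw|\le1+\nu L/\mu .
\]
Braking from a settled state leaves $|p|\le\varepsilon$.

\begin{lemma}
\label{lem:shake}
There are constants $v_*$ and $G$, depending on $\varepsilon$ and $L$, with the following property. Consider a settled state with $v=v_0$ and $z=Ze^{i\chi}$, where $|v_0|\ge v_*$ and $0\le Z\le L|v_0|$. Choose an angle $\alpha$, and assume that $\alpha=0$ or $Z\le L$. Then the motion can be continued for one period, with $|\dot p|\le U$, $|\ddot p|\le G$, and $|p|\le4U$, to a settled state satisfying
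\begin{align}
v_0\Delta v&=\pi\mu Z\,(2\eta\cos\alpha+Z/v_0)+E_1,\label{eq:dv}\\
v_0\Delta z&=-\pi e^{i\chi}(\mu Z+2i\eta e^{i\alpha})+E_2 .\label{eq:dz}
\end{align}
Here $|E_1|+|E_2|\le K_1\varepsilon(1+Z)$, where $K_1$ depends only on $\mu$ and $U$. During the period, $w$ and the variations of $v$ and $|z|$ are bounded independently of the initial state.
\end{lemma}

The input is close to a square wave with phase $\alpha$ relative to the spring. Yaw is unstable when $v<0$, so we prescribe $P$ and recover $u$ from it.

\begin{proof}
In this proof, implied constants may depend on $\varepsilon$ and $L$. Put
\[
\phi_0=Z\cos(t-\chi),\qquad w_0=\phi_0/v_0,\qquad \sigma=\sgn\cos(t-\chi-\alpha).
\]
If $\alpha=0$, let $\mathbf e_0,\mathbf n_0$ be the body axes for the heading $\theta(0)+\mu\int_0^tw_0$. Otherwise, let them be the axes for the constant heading $\theta(0)$. In both cases $\int\sigma\mathbf n_0=0$. In the first case this holds because the reflection $t\mapsto2\chi+\pi-t$, taken modulo $2\pi$, reverses $\sigma$ and preserves the heading.

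Choose a smooth cutoff $0\le b\le1$ that vanishes near $0$, $2\pi$, and the jumps of $\sigma$, with $\int(1-b)\le\varepsilon$ and $C^2$ norm $O(1)$. Define a planned platform velocity
\[
\mathbf d=b\,\bigl(U'\sigma\mathbf n_0+\mathbf c\bigr),\qquad U'=U-(4+U)\varepsilon,
\]
where the constant vector $\mathbf c$ is chosen so that $\int\mathbf d=-p(0)$. Then $|\mathbf c|\le(1+U)\varepsilon$ and $|\mathbf d|\le U-3\varepsilon$. Prescribe
\[
P=\nu w_0+f,\qquad f=\mathbf d\cdot\mathbf n_0+j,
\]
where $j$ is a smooth correction that makes $P(0)$ and $\dot P(0)=\mu(\phi-vw)(0)$ agree with the initial state. Since that state is settled, $|j(0)|\le\varepsilon+O(1/|v_0|)$ and $j'(0)=O(1)$. For large $v_*$ we can therefore choose $j$ supported in $[0,1/4]$, with $|j|\le2\varepsilon$ and $C^2$ norm $O(1)$.

Now solve the equations for $v$ and $z$ in \eqref{eq:red} with
\[
w=\frac{\phi-\dot P/\mu}{v},\qquad u=P-\nu w .
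\]
The equation for $P$ then holds identically. As long as $v$ and $ze^{it}$ stay within $|v_0|/2$ of their initial values, $w$ and $u$ are $O(1)$. Hence $v$ and $ze^{it}$ vary by $O(1)$, and for large $v_*$ the solution exists on the whole period. The formulas for $w$ and $u$ then give
\begin{equation}
w=w_0+O(1/|v_0|),\qquad u=f+O(1/|v_0|),\qquad \dot w,\dot u=O(1).
\label{eq:track}
\end{equation}

Set $\dot p=u\mathbf n+(\mathbf d\cdot\mathbf e_0)\mathbf e$. This matches the initial platform velocity and has derivative $O(1)$. By \eqref{eq:track}, $\dot p=\mathbf d+j\mathbf n_0+O(1/|v_0|)$. For large $v_*$ it follows that $|\dot p|\le U$, and at the end of the period
\[
|p|+|u|\le\varepsilon/2+O(1/|v_0|)\le\varepsilon,\qquad
|\phi-vw|=\nu|\dot w_0|/\mu\le\nu L/\mu .
\]
The final state is thus settled, and $|p|\le\varepsilon+\pi U\le4U$ throughout.

It remains to compute the increments. By \eqref{eq:track}, $|\phi-\phi_0|\le\mu\int|w|=O((1+Z)/|v_0|)$. So, up to errors of this same order,
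\begin{gather*}
v_0w=\phi_0-\dot f/\mu,\\
v_0\Delta v=\int(\mu\phi_0-\dot f)(w_0+f),\qquad
v_0\Delta z=-\int(\mu\phi_0-\dot f)\,e^{it}.
\end{gather*}
Integrate the terms containing $\dot f$ by parts, using $|f(0)|\le2\varepsilon$ and $f(2\pi)=0$. The $L^1$ distance from $f$ to $U\sigma$ is at most $\varepsilon$ times a constant depending only on $U$. Since $U\int\sigma e^{it}=2\pi\eta e^{i(\chi+\alpha)}$, we obtain \eqref{eq:dv} and \eqref{eq:dz} for large $v_*$.
\end{proof}

\subsection{Proof of the Lower Bounds}

Let $Z_*=\sqrt2\,\eta/\mu$ and take $L\ge\max(4,2Z_*)$. Below, the constants in $O(\varepsilon)$ depend only on $\mu$ and $U$. We enlarge $v_*$ whenever this is needed to absorb terms that vanish as $|v|\to\infty$. We write $Z=|z|$.

\subsubsection{Cruising}
Start from a settled state with $Z\le Z_*$ and $|v|\ge v_*+Z_*$. Apply Lemma \ref{lem:shake} repeatedly, choosing $|\alpha|<\pi/2$ by
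\[
2\eta\sin\alpha=\mu Z+\tfrac\mu2(Z_*-Z)\sgn v .
\]
For $Z\le1.1Z_*$ this has a solution with $\cos\alpha\ge1/2$. By \eqref{eq:dv} and \eqref{eq:dz},
\[
|v|\,\Delta|v|=2\pi\mu\eta Z\cos\alpha+O(\varepsilon),\qquad
\operatorname{Re}(e^{-i\chi}\Delta z)=\frac{\pi\mu}{2|v|}\bigl(Z_*-Z+O(\varepsilon)\bigr).
\]
The second expression is a lower bound for $\Delta Z$. Since $\Delta z=O(1/|v|)$, it is also a valid formula for $\Delta Z$ when $Z\ge Z_*/2$.

While $Z<Z_*/2$, both $Z$ and $|v|+Z$ increase. Afterward, $Z$ stays in $[Z_*/2,1.1Z_*]$ and $|v|$ increases. Thus $|v|\ge v_*$ at every step, and the process continues forever with $v$ of constant sign. Because $\Delta(v^2)$ is bounded, the sum of $1/|v|$ over the steps diverges. So eventually $Z=Z_*+O(\varepsilon)$ and $\alpha=\pi/4+O(\varepsilon)$. From then on $\Delta(v^2)=4\pi\eta^2+O(\varepsilon)$, which gives
\begin{equation}
|v(t)|=(\eta+O(\varepsilon))\sqrt{2t}\qquad\text{for large }t .
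\label{eq:cruise}
\end{equation}

Lemma \ref{lem:start} provides a starting state for cruising backward. To cruise forward, use that lemma with large $y$, cruise for one period so that $z\ne0$, and brake quickly enough that $z$ remains nonzero. By Lemma \ref{lem:coast}(a), coasting then leads to a settled state with $Z\le Z_*$ and $v\ge v_*+Z_*$. Cruising from there keeps $\phi$ bounded. Since $\varepsilon$ is arbitrary, \eqref{eq:cruise} completes the proof of Proposition \ref{prop:forward}.

\subsubsection{Pumping}
To \emph{pump} means to apply Lemma \ref{lem:shake} with $\alpha=0$. For $Z_*/2\le Z\le L|v|$, one period of pumping gives
\begin{equation}
\Delta v=\tau\bigl(Z+2\eta v+O(\varepsilon|v|)\bigr),\qquad
\Delta Z=-\tau v\,(1+O(\varepsilon)),\qquad
\tau=\frac{\pi\mu Z}{v^2}\le\varepsilon .
\label{eq:pump}
\end{equation}
This is a perturbed Euler step for \eqref{eq:osc}.

\subsubsection{Below the Critical Speed}
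Let $\eta<1$. In this part, write $v=-S\cos\gamma$ and $Z=S\sin\gamma$. Then \eqref{eq:pump} gives
\begin{equation}
\Delta\gamma=\tau\bigl(1-\eta\sin2\gamma+O(\varepsilon)\bigr)>0,\qquad
\Delta\log S=\bigl(\psi_0(\gamma)+O(\varepsilon)\bigr)\Delta\gamma .
\label{eq:polar}
\end{equation}
After the start-up, we use four stages.

First, cruise backward until the end of a period at a large time $t_1$, and put $y=|v(t_1)|$. At this point $\gamma=O(1/y)$.

Second, pump until $Z>L|v|$. By \eqref{eq:polar}, $S$ stays comparable to $y$, so $|v|\ge v_*$ at every step if $y$ is large. Each step increases $\log Z$ by at least a constant times $1/y$. The stage therefore ends within time $O(y\log y)$, with $\gamma=\pi/2-O(1/L)$.

Third, brake for one time unit. Then $v\ge-\vartheta R$, where $\vartheta=2/L$. Coast until $v\ge\vartheta R$, and then for two more time units. By Lemma \ref{lem:coast}(b), this takes time $O(y)$ and ends in a settled state with $Z\le Lv/2$. Across this stage $R$ changes by $O(1)$. So does $S$, because $w$ is bounded at both ends. For large $y$, the value of $Z$ changes by at most $KR/L$, with $K$ independent of $L$. Hence $Z\ge(1-O(1/L))S$ at the end, that is, $\gamma=\pi/2+O(L^{-1/2})$.

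Fourth, pump until $Z\le v/L$. Since $\gamma$ increases, the condition $Z\le Lv$ persists, and $S$ again stays comparable to $y$. Each step decreases $\log Z$ by at least a constant times $1/y$, so the stage takes time $O(y)$ for fixed $L$.

The second and fourth stages sweep out all of $[0,\pi]$ except for intervals of total length $O(L^{-1/2})$. Summing \eqref{eq:polar} and using \eqref{eq:psi0}, we find that the final speed satisfies
\[
v\ge\bigl(1-O(\varepsilon+L^{-1/2})\bigr)\,\Gamma y .
\]
By \eqref{eq:cruise}, the total time is $t_1+O(y\log y)=(1+o(1))t_1$. The acceleration bound depends on $\varepsilon$ and $L$, but not on $t_1$. Since $V$ is nondecreasing in $t$, for all large $G$ we have
\[
\liminf_{t\to\infty}\frac{V(t;U,G)}{\sqrt{2t}}\ge\bigl(1-O(\varepsilon+L^{-1/2})\bigr)\,\eta\Gamma .
\]
Letting $\varepsilon\to0$ and $L\to\infty$ completes Proposition \ref{prop:main}(a).

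\subsubsection{Above the Critical Speed}
Let $\eta>1$ and write $y=-v$. Cruise backward until $Z_*/2\le Z\le y$, and then pump. As long as $Z\le y$, Eq. \eqref{eq:pump} gives
\[
\Delta Z=\pi\mu\frac Zy\,(1+O(\varepsilon)),\qquad
\frac{\Delta y}{\Delta Z}=2\eta-\frac Zy+O(\varepsilon)\in[1,3\eta],
\]
provided that $\varepsilon$ is small compared with $\eta-1$. Thus $y$ and $Z$ increase, and the inequality $Z\le y$ persists forever. Also $y-3\eta Z$ does not increase, so $Z/y$ is bounded below by a positive constant. It follows that $\Delta Z$ and $\Delta y$ lie between positive constants. Hence $Z$, $y$, and $R$ are all of order $t$.

Now brake for one time unit at the end of any late period. Since $Z/y$ is bounded below, we then have $v\ge-\vartheta R$ for a fixed $\vartheta\in(0,1)$. By Lemma \ref{lem:coast}(b), coasting gives $v\ge\vartheta R$ after a further time $O(R)$. The acceleration bound does not depend on when we brake. This proves Proposition \ref{prop:main}(c).\hfill$\square$

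\section{Conclusions and Future Work}

We have determined the long-time limit on the performance metric of \cite{source} for platforms with bounded speed and sufficiently large bounded acceleration. In physical units, a beanie whose backward speed stays bounded gains kinetic energy at a long-run mean rate of at most $4mU^2\omega_{nat}/\pi^2$, and this rate can be approached. Reversing multiplies it by $\Gamma^2$ when $U<U_*$, and permits quadratic growth of the energy when $U>U_*$. Neither the wheel offset $a$ nor the cart inertia $C$ enters this rate, $\Gamma$, or $U_*$.

These are statements about the ideal model. The reversing strategies wind the spring through angles proportional to the final speed, and they would need feedback in practice because backward motion is unstable. The forward strategy keeps the spring deflection bounded. The order of limits also matters: if $G$ may grow with the time horizon, the proof of Lemma \ref{lem:start} gives a backward speed proportional to time for every $U$.

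We have not found the best constant or the exact threshold for a fixed finite $G$, nor the best linear rate above $U_*$. It would also be useful to know how a travel limit on the spring or a traction limit at the wheel reduces $\Gamma$, and whether several beanies on one platform can approach the limit together.

\end{document}
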